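\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FO}{\mathrm{FO}^2}
\newcommand{\CT}{\mathrm{C}^2}
\newcommand{\CL}{\mathrm{C}^2_{\leftarrow}}
\newcommand{\two}{\{<_1,<_2\}}
\newcommand{\Fcl}{\mathbf{F}_{\omega+1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\wit}{\mathrm{wit}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\open}{\mathit{open}}
\newcommand{\drop}{\mathit{drop}}
\newcommand{\reset}{\mathit{reset}}
\newcommand{\skp}{\mathit{skip}}
\newcommand{\cpy}{\mathit{copy}}
\newcommand{\uses}{\mathit{uses}}
\newcommand{\Move}{\mathit{Move}}
\newcommand{\ca}{\mathsf{a}}
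\newcommand{\cb}{\mathsf{b}}
\newcommand{\ch}{\mathsf{h}}
\newcommand{\cm}{\mathsf{m}}
\newcommand{\cn}{\mathsf{n}}
\newcommand{\For}[2]{\mathbf{for}\ #1\ \{#2\}}

\title{Two-variable Logic with One-sided Counting and Two Linear Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Two-variable logic, counting quantifiers, linear orders, finite satisfiability, fast-growing complexity}

\begin{document}

\begin{abstract}
Charatonik and Witkowski proved that finite satisfiability of two-variable logic with counting is equivalent to reachability in vector addition systems when one linear order is built in, and undecidable with two linear orders and two further binary predicates. We show that one further binary predicate suffices for undecidability, which settles a case they left open. Our main result concerns the fragment with two linear orders in which a counting quantifier may count only elements that precede the current one in the first order. Finite satisfiability of this fragment is decidable, but strictly harder than reachability in vector addition systems: it is complete for the class $\Fcl$, which corresponds to iterating the Ackermann function. The lower bound needs one further binary predicate and two quantifiers $\exists^{\le1}$. The upper bound allows any number of unary and binary predicates.
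\end{abstract}

\maketitle

\section{Introduction}

The two-variable fragment $\FO$ of first-order logic has a \textsc{NExpTime}-complete satisfiability problem~\cite{GKV}. It cannot say that a relation is a linear order, so orders have to be built into the semantics, and the cost of doing so for finite satisfiability is now well understood. One order costs nothing~\cite{Otto}. With two orders the problem is decidable~\cite{SZ,ZH}. Bednarczyk, Kojelis and Szyma\'nski~\cite{BKS} recently showed that it is \textsc{ExpSpace}-complete, with or without further binary predicates and the successor of one of the orders. Both successors~\cite{Manuel}, or a third order~\cite{Kier}, make it undecidable.

The extension $\CT$ of $\FO$ by counting quantifiers is also \textsc{NExpTime}-complete~\cite{PH}, but it is much more sensitive to orders. Charatonik and Witkowski~\cite{CW} proved that finite satisfiability of $\CT$ with one linear order and further binary predicates is equivalent, under elementary reductions, to emptiness of multicounter automata, that is, to reachability in vector addition systems. By later work it is therefore Ackermann-complete~\cite{LS,CO,Leroux}. For two linear orders they proved undecidability in the presence of two further binary predicates, and they left the cases of one and of no such predicate open.

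In this paper we ask how much counting two linear orders can bear. A short argument shows that one further binary predicate already gives undecidability (Theorem~\ref{thm:undec}). Two counting quantifiers are enough for this. One counts elements that are smaller in the first order, and the other counts elements that are smaller in the second. We then introduce the fragment $\CL$ in which \emph{every} counting quantifier counts only elements that are smaller in the first order. Ordinary quantifiers are not restricted, and the counted property may mention both orders. If the first order is time and the second compares data values, then $\CL$ is the logic that counts only past events. It contains $\FO$ with two orders and any number of partial functions that point to the past.

Our main result (Theorem~\ref{thm:main}) is that finite satisfiability of $\CL$ with two linear orders is $\Fcl$-complete. In Schmitz's hierarchy~\cite{Schmitz}, $\Fcl$ is the class immediately above the Ackermann class $\mathbf F_\omega$. This limits both results of~\cite{CW} quoted above. The undecidability theorem does not extend to one-sided counting. The reduction to multicounter automata does not extend to a second order, even if counting is one-sided and the reduction may run in Ackermannian time. The lower bound again needs only one further binary predicate and two counting quantifiers. The best lower bound we know of that follows from earlier work is the \textsc{ExpSpace}-hardness of~\cite{BKS}.

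The lower bound goes through multicounter automata whose counters are divided into batches that expire in the order of their creation. Reachability of a control state in these automata is $\Fcl$-complete as well. Complete problems are known at several higher levels: $\mathbf F_{\omega\cdot2}$ for $\nu$-Petri nets~\cite{LazS}, $\mathbf F_{\omega^\omega}$ for lossy channel systems~\cite{CS}, $\mathbf F_{\omega^{\omega^\omega}}$ for nets with ordered data~\cite{HSS}, and all towers of $\omega$'s for nested reset counter systems~\cite{BS}. We are not aware of an earlier natural problem that is complete for $\Fcl$.

The proofs build on several known ideas. Matching increments with decrements by a binary predicate comes from~\cite{CW}. Computing a fast-growing function forwards and then backwards, in order to detect losses, is the method of Urquhart~\cite{Urq} and Schnoebelen~\cite{Sch}. We nest such computations, much as amplifiers are composed in~\cite{CLLLM}. For the upper bound we cut and paste models while keeping track of extremal elements, as in~\cite{SZ,ZH}, and of their witnesses, as in~\cite{GKV}, and we use an induction in the style of Rackoff~\cite{Rackoff}. What is new in the lower bound is that a reliable number $K$ lets a single expiring counter store an array of $K+2$ numbers. What is new in the upper bound is that the induction runs over pairs of 2-types, and that each pair costs one application of Dickson's lemma.

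\section{Preliminaries}

Structures are finite and non-empty. Signatures consist of unary and binary predicates, and equality is available. We use the notation of~\cite{CW}: $\CT(\#_u,\#_b,I)$ is $\CT$ with the distinguished symbols in $I$, at most $\#_u$ unary predicates and at most $\#_b$ further binary predicates, where $*$ means that there is no bound. The symbols $<_1,<_2$ denote strict linear orders and $+1_1,+1_2$ their successor relations. We say that $x$ is \emph{left of} $y$ if $x<_1y$, and \emph{below} $y$ if $x<_2y$.

\begin{definition}
The logic $\CL(\#_u,\#_b,I)$ consists of the formulas of $\CT(\#_u,\#_b,I)$ in which every quantifier other than $\exists$ and $\forall$ occurs in the form
\[
\exists^{\bowtie k}x\,(x<_1y\wedge\psi)\qquad\text{or}\qquad\exists^{\bowtie k}y\,(y<_1x\wedge\psi),
\]
where ${\bowtie}\in\{\le,=,\ge\}$ and $k$ is written in binary.
\end{definition}

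The fast-growing functions that we need are
\[
F_0(n)=n+1,\quad F_{l+1}(n)=F_l^{n+1}(n),\quad F_\omega(n)=F_{n+1}(n),\quad F_{\omega+1}(n)=F_\omega^{n+1}(n),
\]
where superscripts denote iteration. Each of them is strictly increasing and exceeds its argument, and $F_l\le F_{l+1}$. By \emph{Ackermannian time} we mean time $F_\omega^c(n)$ for some constant $c$. The class $\Fcl$ consists of the problems decidable in time $F_{\omega+1}(p(n))$ for some $p$ computable in Ackermannian time. Hardness for this class refers to many-one reductions computable in Ackermannian time.

\begin{fact}[{\cite[Sections 2.3, 4 and 5]{Schmitz}}]\label{fact:class}
The class $\Fcl$ does not change if we allow nondeterminism or apply an elementary function to the time bound. It contains problems that are not decidable in Ackermannian time. It is $\Fcl$-hard to decide whether a given Minsky machine $M$, started with zero counters, halts without the sum of its counters ever exceeding $F_{\omega+1}(|M|)$.
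\end{fact}

Let $D(d)$ be the greatest length of a sequence $v_1,v_2,\ldots$ in $\mathbb N^d$ such that all entries of $v_t$ are at most $t$ and there are no $i<j$ with $v_i\le v_j$ componentwise. The following is the standard quantitative form of Dickson's lemma.

\begin{fact}[{\cite{FFSS}, \cite[Section 3.2]{Schmitz}}]\label{fact:dickson}
There is a constant $c$ such that $D(d)\le F_\omega^c(d)$ for all $d$.
\end{fact}

\section{Two linear orders and unrestricted counting}\label{sec:undec}

We begin with a one-sided version of the definition of the successor relation given in~\cite[Section~3]{CW}. For a linear order $\prec$ and a formula $r(x,y)$ that implies $x\prec y$, put
\[
\mathit{succ}(\prec,r)\;=\;\forall y\,\exists^{\le1}x\;r(x,y)\;\wedge\;\forall x\,\big((\exists y\;x\prec y)\to\exists y\;r(x,y)\big).
\]

\begin{lemma}\label{lem:succ}
A structure satisfies $\mathit{succ}(\prec,r)$ if and only if $r$ defines the successor relation of $\prec$ in it.
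\end{lemma}

\begin{proof}
The successor relation clearly satisfies the formula. Conversely, let $e_1\prec\dots\prec e_n$ be the elements of a model. For each $i<n$ choose $g(i)>i$ with $r(e_i,e_{g(i)})$. The first conjunct makes $g$ injective, so $g(i)=i+1$ by downward induction. The same conjunct excludes any further pair from $r$.
\end{proof}

In an ordered structure one binary predicate $s$ can store two undirected graphs. One is given by the edges that point right, and the other by the edges that point left. Accordingly, put
\begin{align*}
r_1(x,y)&=x<_1y\wedge s(x,y),\\
r_2(x,y)&=x<_2y\wedge\big((x<_1y\wedge s(y,x))\vee(y<_1x\wedge s(x,y))\big).
\end{align*}

\begin{theorem}\label{thm:undec}
Finite satisfiability of $\CT(*,1,\two)$ is undecidable.
\end{theorem}

\begin{proof}
Finite satisfiability of $\FO$ with unary predicates, two linear orders and both their successors is undecidable~\cite{Manuel}. In a sentence of this logic replace $+1_i$ by $r_i$, and add the conjuncts $\mathit{succ}(<_i,r_i)$, for $i=1,2$. By Lemma~\ref{lem:succ}, a model of the new sentence gives a model of the old one. Conversely, given a model of the old sentence, let $s$ join $<_1$-neighbours by edges pointing right and $<_2$-neighbours by edges pointing left. Then $r_i$ defines $+1_i$.
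\end{proof}

The conjunct $\mathit{succ}(<_1,r_1)$ belongs to $\CL$. So the sentences in this proof leave $\CL$ by a single quantifier, the one in $\mathit{succ}(<_2,r_2)$.

\section{Hardness of $\CL(*,1,\two)$}\label{sec:hard}

We define automata with expiring counters, translate them into the logic, and then show that they can iterate the Ackermann function.

\subsection{Expiring multicounter automata}

Think of a counter as a stock of perishable goods. New items join the newest batch, items may be taken from any batch, and the oldest batch may be thrown away.

Formally, an \emph{expiring multicounter automaton} (EMCA) is a tuple $E=\langle Q,C,\delta,q_I,q_F\rangle$. Here $Q$ and $C$ are finite sets of states and counters, $q_I\ne q_F$ are states, and
\[
\delta\subseteq Q\times\{\inc(c),\dec(c),\open(c),\drop(c),\skp\mid c\in C\}\times Q.
\]
The value of a counter is a non-empty sequence $(v_0,\dots,v_r)$ of natural numbers, called \emph{batches}. The initial value is $(0)$. The instruction $\skp$ does nothing, and the others act on $c$ as follows:
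\begin{itemize}
\item $\inc(c)$ adds $1$ to $v_r$;
\item $\dec(c)$ subtracts $1$ from any one positive batch, and is disabled if there is none;
\item $\open(c)$ appends a new batch $v_{r+1}=0$;
\item $\drop(c)$ deletes $v_0$, whatever its value, and is disabled if $r=0$.
\end{itemize}
A run is \emph{accepting} if it starts in $q_I$ with the initial counter values and ends in $q_F$ with any counter values. The automaton is \emph{non-empty} if it has an accepting run.

In the translation, the elements of a model are the steps of a run, listed from right to left. The edges of $s$ that point right define the successor. Those that point left let each $\dec$ use an earlier $\inc$, and each $\drop$ an earlier $\open$. The second order ensures that the increment being used has not expired.

\begin{definition}\label{def:formula}
Take a unary predicate for each transition of $E$. Let $\inc_c(x)$ say that the transition at $x$ carries the instruction $\inc(c)$, and similarly for the other instructions. Put
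\[
\mathit{write}_c=\inc_c\vee\open_c,\qquad\mathit{read}_c=\dec_c\vee\drop_c,\qquad\uses(x,y)=x<_1y\wedge s(y,x).
\]
The sentence $\varphi_E$ is the conjunction of the following statements, where $c$ ranges over $C$.
\begin{enumerate}
\item Every element carries exactly one transition. The transition at the rightmost element leaves $q_I$, and the one at the leftmost element enters $q_F$.
\item $\mathit{succ}(<_1,r_1)$ holds, and whenever $r_1(x,y)$, the transition at $x$ leaves the state that the transition at $y$ enters.
\item $\forall y\,\exists^{\le1}x\;\uses(x,y)$.
\item $\forall x\,\big(\dec_c(x)\to\exists y\,(\uses(x,y)\wedge\inc_c(y)\wedge x<_2y)\big)$.
\item $\forall x\,\big(\drop_c(x)\to\exists y\,(\uses(x,y)\wedge\open_c(y)\wedge y<_2x)\big)$.
\item If $x<_1y$, and $x,y$ both satisfy $\mathit{write}_c$ or both satisfy $\mathit{read}_c$, then $y<_2x$.
\end{enumerate}
\end{definition}

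This is a sentence of $\CL(*,1,\two)$, computable from $E$ in polynomial time. Its only counting quantifiers are the two occurrences of $\exists^{\le1}$ in (2) and~(3).

\begin{lemma}\label{lem:formula}
The sentence $\varphi_E$ has a finite model if and only if $E$ is non-empty.
\end{lemma}

\begin{proof}
In this proof the batches of a counter are numbered in order of creation. The initial batch has number $0$, the $i$-th $\open$ creates batch $i$, and the $i$-th $\drop$ deletes batch $i-1$.

Suppose that $\varphi_E$ has a model. Read from right to left, it spells a path from $q_I$ to $q_F$, by (1), (2) and Lemma~\ref{lem:succ}. We check that the instructions on a given counter can be executed. By (3) and (5), the $i$-th $\drop$ is preceded by at least $i$ steps $\open$, so it is enabled. Let $x$ be a $\dec$ that is preceded by exactly $i$ drops, and let $y$ be the earlier $\inc$ provided by (4). The $i$ drops lie below $x$ by (6). They use $i$ distinct steps $\open$, each of which lies below its drop. Since $y$ is above $x$, it is above these $i$ steps $\open$, and by (6) it comes after them. So $y$ incremented a batch with number at least $i$, and this batch is still present at $x$. Let $x$ decrement it. By (3), distinct decrements use distinct increments, so no batch becomes negative.

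Conversely, take an accepting run and list its steps from right to left. Let the edges of $s$ that point right define $+1_1$. Choose the edges that point left so that, for each counter, the $i$-th $\drop$ uses the $i$-th $\open$, and the decrements use pairwise distinct earlier increments of the batches they decrement. It remains to define $<_2$. Arrange the steps on a given counter from bottom to top in blocks $0,1,2,\ldots$, where block $i$ consists of
\begin{quote}
the $i$-th $\open$, then the $i$-th $\drop$, then the decrements preceded by exactly $i$ drops, then the increments of batch $i$.
\end{quote}
Steps that do not exist are omitted, and the last two groups are listed in the order of the run. Conditions (5) and (6) are immediate. A decrement in block $i$ uses an increment of a batch with number at least $i$, which gives (4). Finally, stack the orders for the different counters, and the $\skp$ steps, in any way.
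\end{proof}

\subsection{Programs and checkers}

We describe automata by \emph{programs}, which are regular expressions over instructions. We write concatenation as ``;''. An \emph{execution} of a program always means one that reaches its end. A counter is \emph{plain} if it has one batch, and then we identify its value with a number. The program $\reset(c)=\open(c);\drop(c)$ sets a plain counter to $0$.

Let $\cn$ be a plain counter and let $X$ be a program that does not mention $\cn$. Define
\[
\For{\cn}{X}\;=\;X;\,\big(\dec(\cn);\inc(\ch);X\big)^*;\,\reset(\cn);\,\big(\dec(\ch);\inc(\cn)\big)^*;\,\reset(\ch).
\]
Here $\ch$ is a counter private to the loop, so it is $0$ before and after each execution. If an execution changes $\cn$ from $z$ to $z'$ and runs $X$ exactly $j+1$ times, then
\begin{equation}\label{eq:for}
z'\le j\le z.
\end{equation}
In particular, \emph{if $\cn$ is unchanged, then $X$ ran exactly $z+1$ times}. Such an execution exists whenever $X$ can be run $z+1$ times.

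\begin{definition}
A program is a \emph{checker} with input counter $\cn$ if the following holds for all $K$. When it is started with $\cn=K$ and all its other counters at their initial value, every execution ends with $\cn$ plain and $\cn\le K$. The checker \emph{accepts} $K$ if one of these executions ends with $\cn=K$. It is \emph{monotone} if the set of accepted numbers is upward closed.
\end{definition}

The first checker is the usual simulation of a Minsky machine on a budget~\cite{Sch}.

\begin{lemma}\label{lem:base}
For a Minsky machine $M$ one can construct in polynomial time a monotone checker, given as an automaton, that accepts $K$ if and only if $M$ halts without the sum of its counters exceeding $K$.
\end{lemma}

\begin{proof}
Simulate an increment of $c$ by $\dec(\cn);\inc(c)$, a decrement by $\dec(c);\inc(\cn)$, and a successful zero test by $\reset(c)$. When $M$ halts, run $(\dec(c);\inc(\cn))^*$ for each $c$. The sum of all counters, including $\cn$, never exceeds $K$, and it drops for good when a positive counter is reset. So an execution that ends with $\cn=K$ simulates $M$ faithfully within the bound. The converse is clear.
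\end{proof}

\subsection{Computing the Ackermann function}

The computation of $F_\omega(K)=F_{K+1}(K)$ in~\cite{Sch} uses one counter for each of the functions $F_0,\dots,F_{K+1}$. We keep these counters as the batches of a single counter $\ca$. To access them we copy $\ca$ to a counter $\cb$ and back, while a counter $\cm$ holding $K$ tells us how many batches there are.

Fix $K$. A configuration is \emph{regular} if $\cm=K$, $\cb=0$, the private counters of all loops below are $0$, $\cn$ is plain, and $\ca$ has $K+2$ batches. We write it as $(\bar v,z)$, where $\bar v=(v_0,\dots,v_{K+1})$ is the value of $\ca$ and $z$ is the value of $\cn$. Its \emph{weight} is
\[
V(\bar v,z)=F_{K+1}^{v_{K+1}}\big(\cdots F_1^{v_1}(F_0^{v_0}(z))\cdots\big).
\]
The weight is strictly increasing in $z$, and it is at least $z$.

A \emph{pattern} is a regular expression whose letters are programs, which we enclose in brackets. The \emph{sweep from $\ca$ to $\cb$} along a pattern is the program
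\[
\For{\cm}{\mathit{cell};\drop(\ca);\open(\cb)};\ \mathit{cell};\ \reset(\ca).
\]
Each execution of $\mathit{cell}$ runs one letter, and the finite control checks that the sequence of letters matches the pattern. Put $\cpy=(\dec(\ca);\inc(\cb))^*$. We use four patterns:
\begin{align*}
\text{(P1)}\quad&[\dec(\ca);\inc(\cn);\cpy]\ [\cpy]^*\\
\text{(P2)}\quad&[\dec(\cn);\inc(\cb);\cpy]\ [\cpy]^*\\
\text{(P3)}\quad&[\skp]^*\ [\For{\cn}{\inc(\cb)}]\ [\dec(\ca);\cpy]\ [\cpy]^*\\
\text{(P4)}\quad&[\skp]^*\ [\For{\cn}{\dec(\ca)}]\ [\inc(\cb);\cpy]\ [\cpy]^*
\end{align*}
Patterns (P1) and (P3) apply the definitions of $F_0$ and $F_{l+1}$, and (P2) and (P4) undo them. The program $\Move$ performs a sweep from $\ca$ to $\cb$ along one of the four patterns. It then performs a sweep along $[\cpy]^*$ with the roles of $\ca$ and $\cb$ exchanged. The program does not depend on $K$.

\begin{lemma}\label{lem:move}
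Call an execution of $\Move$ \emph{exact} if it starts in a regular configuration and leaves $\cm$ unchanged.
\begin{enumerate}
\item Every exact execution ends in a regular configuration and does not increase the weight.
\item For every regular $(\bar v,z)$ there are sequences of exact executions that lead from $(\bar v,z)$ to $(\bar0,V(\bar v,z))$ and back.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By~\eqref{eq:for}, each of the two sweeps runs exactly $K+2$ cells, which we number $0,\dots,K+1$. It leaves its source counter equal to $0$ and its target counter with $K+2$ batches. So the final configuration is regular.

Consider the first sweep, started in $(\bar v,z)$. Suppose that cell $l$ executes $\dec(\ca)$ exactly $r_l$ times and $\inc(\cb)$ exactly $w_l$ times, and that the sweep ends with $\cn=z'$. The new value of $\cb$ is $\bar w$. Cell $l$ runs after the batches $v_0,\dots,v_{l-1}$ have been dropped, so
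\[
r_l+\dots+r_{K+1}\le v_l+\dots+v_{K+1}\qquad\text{for all }l.
\]
Associate with a vector the non-increasing list in which each index occurs as often as the vector prescribes. The weight is the composition of the functions $F_l$ along this list, applied to $z$. The inequalities say that the list of $\bar r$ is no longer than that of $\bar v$ and is no larger at any position. Hence $V(\bar r,z)\le V(\bar v,z)$.

Next we show $V(\bar w,z')\le V(\bar r,z)$. For (P1) and (P2), one unit passes between coordinate $0$ and $\cn$, and the two weights are equal. For (P3) and (P4), suppose that the loop on $\cn$ is in cell $l$ and runs its body $j+1$ times. By~\eqref{eq:for},
\begin{equation}\label{eq:chain}
F_{l+1}(z')\le F_l^{j+1}(z')\le F_l^{j+1}(z)\le F_{l+1}(z).
\end{equation}
Let $G$ be the increasing function contributed by the units that $\cpy$ transfers in cells $l+1,\dots,K+1$. For (P3) we have $V(\bar w,z')=G(F_l^{j+1}(z'))$ and $V(\bar r,z)=G(F_{l+1}(z))$. For (P4) we have $V(\bar w,z')=G(F_{l+1}(z'))$ and $V(\bar r,z)=G(F_l^{j+1}(z))$. In both cases~\eqref{eq:chain} gives the claim. The same reasoning applies to the second sweep, where $\bar w=\bar r$ and $z'=z$.

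(2) A sweep can be executed so that cell $l$ takes exactly the $v_l$ units of batch $l$ and no loop changes its counter. Suppose $\bar v\ne\bar0$. If $v_0>0$, then (P1) decreases $v_0$ and increases $z$ by one, and (P2) reverses this. Otherwise let $l+1$ be the least index with $v_{l+1}>0$. Then (P3) decreases $v_{l+1}$ by one and sets $v_l=z+1$, and (P4) reverses this. Both forward steps preserve the weight. They also decrease $\bar v$ in the lexicographic order in which the last coordinate is the most significant. So they lead to $(\bar0,V(\bar v,z))$.
\end{proof}

If $\cm$ loses a unit, the sweeps miscount the batches and the weight is no longer under control. This does no harm, because the input of a checker is never replenished, so such an execution does not accept.

\begin{lemma}\label{lem:amplify}
From a monotone checker $X$ one can construct, by adding a constant number of states, transitions and counters, a monotone checker $Y$ that accepts $K$ if and only if $X$ accepts $F_\omega(K)$.
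\end{lemma}

\begin{proof}
Let $\cn$ be the input counter of $X$. Take $\cm$, $\ca$, $\cb$ and the private counters of the new loops to be fresh. The program $Y$ has input counter $\cm$ and consists of three lines:
\begin{align*}
&\For{\cm}{\open(\ca);\inc(\cn)};\ \dec(\cn);\ \inc(\ca);\\
&\Move^*;\ X;\ \Move^*;\\
&\inc(\cn);\ \For{\cm}{\drop(\ca);\dec(\cn)};\ \dec(\ca).
\end{align*}
Only the loops on $\cm$ touch $\cm$, so $Y$ is a checker by~\eqref{eq:for}.

Suppose that an execution starts and ends with $\cm=K$. Then every loop on $\cm$ runs its body $K+1$ times, and every execution of $\Move$ leaves $\cm$ unchanged. The first line produces the regular configuration $((0,\dots,0,1),K)$, of weight $F_{K+1}(K)=F_\omega(K)$. In the second line, $\Move$ preserves regularity and does not increase the weight, by Lemma~\ref{lem:move}(1). The same holds for $X$, which is a checker and does not touch the fresh counters. The third line succeeds only from a configuration with $v_{K+1}\ge1$ and $z\ge K$, whose weight is at least $F_\omega(K)$. So the weight equals $F_\omega(K)$ both before and after $X$. It follows that $X$ is started with some value $z\le F_\omega(K)$ and, since $V$ is strictly increasing in $z$, leaves it unchanged. Thus $X$ accepts $z$, and by monotonicity it accepts $F_\omega(K)$.

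Conversely, suppose that $X$ accepts $F_\omega(K)$. After the first line, use Lemma~\ref{lem:move}(2) to reach $(\bar0,F_\omega(K))$. Run $X$ without changing $\cn$, return to $((0,\dots,0,1),K)$, and run the third line. All this can be done without changing $\cm$. Finally, $Y$ is monotone because $F_\omega$ is increasing.
\end{proof}

\begin{theorem}\label{thm:hard}
Non-emptiness of EMCA is $\Fcl$-hard. So is finite satisfiability of $\CL(*,1,\two)$, even for sentences whose only counting quantifiers are two occurrences of $\exists^{\le1}$.
\end{theorem}

\begin{proof}
Let $M$ be a Minsky machine and $k=|M|$. Apply Lemma~\ref{lem:amplify} $k+1$ times to the checker of Lemma~\ref{lem:base}. This gives a checker $Z$, with input counter $\cm$, that accepts $k$ if and only if $M$ halts within the bound $F_\omega^{k+1}(k)=F_{\omega+1}(k)$. The automaton $\inc(\cm)^k;Z;\dec(\cm)^k$ is non-empty if and only if $Z$ accepts $k$, and it is constructed in polynomial time. Now apply Fact~\ref{fact:class} and Lemma~\ref{lem:formula}.
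\end{proof}

\section{Satisfiability of $\CL(*,*,\two)$}\label{sec:upper}

We show that a sentence with a finite model has one whose size is bounded by $F_{\omega+1}$ of an elementary function of its length. We first isolate the properties of a model that have to be preserved. Then we give two ways of deleting elements, one for when few obligations to the right interact and one for when many do.

\subsection{Normal form}

Let $\varphi$ be a sentence of $\CL(*,*,\two)$. Using Boolean connectives, we may assume that its only quantifiers are $\exists$ and $\exists^{\ge k}$ with $k\ge1$. We replace quantified subformulas by fresh unary predicates, innermost first. Before replacing a subformula $\exists y\,\chi(x,y)$, we split it into
\[
\chi(x,x)\;\vee\;\exists y\,(x<_1y\wedge\chi)\;\vee\;\exists^{\ge1}y\,(y<_1x\wedge\chi).
\]
The result is a conjunction $\varphi'$ of a sentence $\forall x\forall y\,\alpha$ and sentences of the forms
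\begin{align}
&\forall x\,\big(U(x)\leftrightarrow\exists y\,(x<_1y\wedge\chi(x,y))\big),\label{eq:right}\\
&\forall y\,\big(U(y)\leftrightarrow\exists^{\ge k}x\,(x<_1y\wedge\chi(x,y))\big),\label{eq:left}
\end{align}
where $U$ is a unary predicate and $\alpha,\chi$ are quantifier-free. Every model of $\varphi'$ satisfies $\varphi$, and every model of $\varphi$ expands to a model of $\varphi'$. Let $m$ be the sum of the numbers $k$ over all conjuncts~\eqref{eq:left}. We add fresh binary predicates $f_1,\dots,f_m$ to the signature.

\subsection{Marked structures and contractions}

From now on, a \emph{2-type} is the atomic type $\tp(x,y)$ of a pair with $x<_1y$, and we say that $y$ \emph{receives} it from $x$. A 2-type is \emph{rising} if it contains $x<_2y$, and \emph{falling} otherwise. It is \emph{counted} if it contains some $f_h(x,y)$. Let $T$ be the number of 2-types. It is elementary in $|\varphi|$, and it also bounds the number of 1-types, that is, of atomic types of single elements.

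\begin{definition}
A \emph{marked structure} is a structure with two linear orders in which every element $x$ is given a set $R(x)$ of 2-types, its \emph{requests}, and a number $\beta(x)\in\mathbb N$, its \emph{band}, such that:
\begin{enumerate}
\item for every $y$ and $h$ there is at most one $x<_1y$ with $f_h(x,y)$;
\item every request $\tau\in R(x)$ has a \emph{witness}, that is, an element $y$ with $x<_1y$ and $\tp(x,y)=\tau$;
\item $\beta(x)<\beta(y)$ implies $x<_2y$.
\end{enumerate}
\end{definition}

Let $W(y)$ be the set of elements from which $y$ receives a counted 2-type. By the first condition, $|W(y)|\le m$, and $y$ receives each counted 2-type at most once. A \emph{prefix} is an initial segment of $<_1$. The universes of $\A$ and $\B$ are denoted by $A$ and $B$.

\begin{definition}
Let $P$ be a prefix of a marked structure $\A$. A marked structure $\B$ is a \emph{$P$-contraction} of $\A$ if
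\begin{itemize}
\item[(C1)] $A\setminus P\subseteq B\subseteq A$, and the order $<_1$, the 1-types, the requests and the bands of $\B$ are inherited from $\A$;
\item[(C2)] $\A$ and $\B$ induce the same structure on $A\setminus P$;
\item[(C3)] every 2-type realised in $\B$ is realised in $\A$;
\item[(C4)] every $y\in B$ receives the same counted 2-types in $\B$ as in $\A$.
\end{itemize}
\end{definition}

The order $<_2$ need not be inherited. A $(P\cap B)$-contraction of a $P$-contraction $\B$ of $\A$ is again a $P$-contraction of $\A$. If $P'\subseteq P$ are prefixes, then every $P'$-contraction is a $P$-contraction.

\begin{lemma}\label{lem:mark}
Every model of $\varphi'$ expands to a marked structure $\A$, with all bands equal to $0$, such that every $A$-contraction of $\A$ satisfies $\varphi'$.
\end{lemma}

\begin{proof}
For each $y$ and each conjunct~\eqref{eq:left}, select $k$ elements $x<_1y$ that satisfy $\chi(x,y)$, or all of them if there are fewer than $k$. At most $m$ elements are selected for $y$. Let $f_h(x,y)$ hold if and only if $x$ is the $h$-th of them. Put $R(x)=\{\tp(x,y)\mid x<_1y\}$.

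Let $\B$ be an $A$-contraction of $\A$. By (C1) and (C3), every universal two-variable sentence true in $\A$ is true in $\B$. This covers $\forall x\forall y\,\alpha$ and the implication from right to left in~\eqref{eq:right}. The other implication holds because requests have witnesses.

Consider~\eqref{eq:left}. If $U(y)$ holds, then in $\A$ the element $y$ receives $k$ distinct counted 2-types that entail $\chi$. By (C4) it does so in $\B$. Suppose that $U(y)$ fails. The universal closure of
\[
\neg U(y)\wedge x<_1y\wedge\chi(x,y)\to\textstyle\bigvee_hf_h(x,y)
\]
holds in $\A$, and hence in $\B$. So only counted 2-types contribute to the count at $y$. By (C4), $y$ receives fewer than $k$ counted 2-types that entail $\chi$, and it receives each of them once.
\end{proof}

\subsection{Profiles}

Let $\A$ be a marked structure whose bands are at most $T^2$. Fix a witness $\wit(x,\tau)$ for every request $\tau\in R(x)$. Let $P_t$ be the prefix with $t$ elements. The following notions refer to a fixed $t\ge1$ and to elements $x\in P_t$.
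\begin{itemize}
\item A request $\tau\in R(x)$ is \emph{pending} if $\wit(x,\tau)\notin P_t$.
\item The \emph{kind} of $x$ consists of its 1-type, its band and its set of pending requests.
\item The element $x$ is \emph{extremal} if it is among the $m+1$ lowest or the $m+1$ highest elements of its kind in $P_t$.
\item It is \emph{rigid} if it is extremal, or belongs to $W(\wit(z,\tau))$ for a pending request $\tau$ of an extremal element $z$.
\item The \emph{label} of $x$ consists of its kind, the total number of rigid elements, and the position $1,2,\ldots$ of $x$ among the rigid elements in the order $<_2$. The position is $0$ if $x$ is not rigid.
\end{itemize}
There are at most $\kappa=T(T^2+1)2^T$ kinds and at most $2(m+1)\kappa(1+Tm)$ rigid elements. So the labels come from a fixed set, whose size $\Lambda$ is elementary in $|\varphi|$. A rigid element is the only one with its label.

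A falling request is easier to satisfy when its element is moved up, and a rising request when its element is moved down. A conflict arises only if a falling request lies below a rising one. The next definition measures these conflicts.

\begin{definition}
A \emph{critical pair} is a pair $(\tau,\tau')$ of counted 2-types with $\tau$ falling and $\tau'$ rising. It has a \emph{square of size $N$ at $t$} if $P_t$ contains $N$ elements with $\tau$ pending and $N$ elements with $\tau'$ pending, such that all of the former lie below all of the latter. It is \emph{settled} in a prefix $P$ if $\beta(x)<\beta(x')$ for all $x,x'\in P$ with $\tau\in R(x)$ and $\tau'\in R(x')$.
\end{definition}

\begin{definition}
For $N\ge1$, the \emph{$N$-profile} $v_t$ is the vector of the following numbers, where $a,b$ range over labels and $1\le p\le N$:
\begin{itemize}
\item the number of elements of $P_t$ with label $a$;
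\item the number of elements with label $b$ that lie weakly above the $p$-th lowest element with label $a$;
\item the number of elements with label $a$ that lie weakly below the $p$-th highest element with label $b$.
\end{itemize}
A number is $0$ if the $p$-th element that it refers to does not exist.
\end{definition}

The profile $v_t$ has dimension at most $3N\Lambda^2$, and its entries are at most $t$. When there are no large squares, it determines whether a stretch of the structure can be cut out.

\begin{lemma}\label{lem:cut}
Let $P$ be a prefix and $1\le i<j\le|P|$. Suppose that the $N$-profiles satisfy $v_i\le v_j$, and that every critical pair with a square of size $N$ at $i$ is settled in $P$. Then $\A$ has a $P$-contraction with universe $P_i\cup S$, where $S=A\setminus P_j$.
\end{lemma}

\begin{proof}
We define several maps from $P_i$ to $P_j$. Pending requests, kinds, labels, extremality and rigidity are taken at $i$ for the arguments of these maps, and at $j$ for their values.

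Since $v_i\le v_j$, every label occurs in $P_j$ at least as often as in $P_i$. Hence both sets have the same number of rigid elements, and there is a label-preserving bijection $x\mapsto\hat x$ between their rigid elements.

\smallskip\noindent\emph{Step 1: the order $<_2$.}
Define $d\colon P_i\to P_j$ by two clauses.
\begin{itemize}
\item Suppose that $x$ is rigid or has a pending counted falling request. If $x$ is the $p$-th lowest element with its label, let $d(x)$ be the $p$-th lowest element of $P_j$ with that label.
\item Otherwise let $d(x)=\hat z$, where $z$ is the lowest element of $P_i$ of the same kind as $x$.
\end{itemize}
Define $u\colon P_i\to P_j$ in the same way, with ``rising'' and ``highest'' in place of ``falling'' and ``lowest''. Both maps preserve kinds, and $d(x)=u(x)=\hat x$ for rigid $x$. The element $x$ will take over the witnesses of $d(x)$ for its falling requests, and those of $u(x)$ for its rising requests. We claim that
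\begin{equation}\label{eq:du}
x\le_2x'\quad\text{implies}\quad d(x)\le_2u(x').
\end{equation}

If $d(x)$ is given by the second clause, we may replace $x$ by $z$, since $z\le_2x$ and $d(z)=d(x)$. We may treat $x'$ likewise. So assume that both values are given by the first clause. Let $x$ be the $p$-th lowest element with label $a$, and $x'$ the $q$-th highest with label $b$. In $P_i$, at least $q$ elements with label $b$ lie weakly above the $p$-th lowest element with label $a$. If $p\le N$, the profiles show that the same holds in $P_j$, which is~\eqref{eq:du}. The case $q\le N$ is symmetric.

If $p,q>N$, then neither $x$ nor $x'$ is rigid. So $x$ has a pending counted falling request $\tau$, and $x'$ has a pending counted rising request $\tau'$. The $N$ lowest elements with label $a$ and the $N$ highest with label $b$ form a square for $(\tau,\tau')$ at $i$. This pair is therefore settled in $P$, and
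\[
\beta(d(x))=\beta(x)<\beta(x')=\beta(u(x')).
\]
This proves~\eqref{eq:du}.

Let $g(x)$ be the highest of the elements $d(z)$ with $z\in P_i$ and $z\le_2x$. Then $g$ is weakly increasing, and by~\eqref{eq:du}
\[
d(x)\le_2g(x)\le_2u(x).
\]
In particular $\beta(g(x))=\beta(x)$, and $g(x)=\hat x$ for rigid $x$. In the new structure, $P_i$ and $S$ each keep their order $<_2$, and $x\in P_i$ is below $y\in S$ if and only if $g(x)<_2y$ in $\A$. This is a linear order because $g$ is weakly increasing. It respects the bands because $g$ preserves them.

\smallskip\noindent\emph{Step 2: the 2-types between $P_i$ and $S$.}
Fix $y\in S$. We construct a map $\sigma_y\colon P_i\to P_j$ with the following properties.
\begin{itemize}
\item[(a)] The element $\sigma_y(x)$ has the 1-type of $x$, and it is below $y$ if and only if $g(x)$ is.
\item[(b)] Every element of $W(y)\cap P_j$ has exactly one preimage.
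\item[(c)] Let $\tau$ be a pending request of $x$. If $\tau$ is falling and $y=\wit(d(x),\tau)$, then $\sigma_y(x)=d(x)$. If $\tau$ is rising and $y=\wit(u(x),\tau)$, then $\sigma_y(x)=u(x)$.
\end{itemize}

We start with a provisional map. For rigid $x$ put $\sigma_y(x)=\hat x$. Let $x$ be non-rigid. If (c) prescribes a value, use it. In the first case of (c) we have $y<_2d(x)\le_2g(x)$, and in the second $g(x)\le_2u(x)<_2y$. So the two cases exclude each other, and (a) holds.

If (c) prescribes nothing, suppose that $g(x)<_2y$; the other case is symmetric. As $x$ is not extremal, there are $m+1$ extremal elements $z$ of its kind below it. They satisfy $\hat z=g(z)\le_2g(x)<_2y$. At least one such $\hat z$ is outside $W(y)$, and we let it be $\sigma_y(x)$. The provisional map satisfies (a) and (c).

Every $w\in W(y)\cap P_j$ now has at most one preimage. Indeed, suppose that a non-rigid $x$ is mapped to $w$. Then (c) applied, with the counted request $\tau=\tp(w,y)$. If $\tau$ is falling, then $w=d(x)$ by the first clause, and if $\tau$ is rising, then $w=u(x)$ by the first clause. In both cases $w$ has the label of $x$, so $w$ is not rigid, and $x$ is determined by $w$. Rigid elements are mapped bijectively to rigid elements.

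Suppose that some $w\in W(y)\cap P_j$ has no preimage. Then $w$ is not rigid. By the definition of rigidity,
\begin{equation}\label{eq:court}
y\ne\wit(e,\tau)\quad\text{for every extremal $e\in P_j$ and every pending request $\tau$ of $e$.}
\end{equation}
We treat these elements $w$ one at a time. Suppose that $w<_2y$; the other case is symmetric. There are $m+1$ extremal elements of the kind of $w$ below $w$. Choose one of them, $\hat z$, that is not in $W(y)$ and was not chosen for an earlier $w$. This is possible because each member of $W(y)$ excludes at most one candidate. Redefine $\sigma_y(z)=w$. Property (a) is preserved, since $g(z)=\hat z<_2w<_2y$. Property (c) is preserved, since $d(z)=u(z)=\hat z$ and~\eqref{eq:court} shows that (c) prescribes nothing for $z$. No element of $W(y)$ loses its preimage. In the end (b) holds as well.

\smallskip\noindent\emph{Step 3: the contraction.}
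Let $\B$ agree with $\A$ on $P_i$ and on $S$, and put
\[
\tp^{\B}(x,y)=\tp^{\A}(\sigma_y(x),y)\qquad\text{for }x\in P_i,\ y\in S.
\]
By (a), this is consistent with the 1-types and with the order from Step~1. By (b), each $y\in S$ receives the same counted 2-types as before, each of them once. Elements of $P_i$ receive exactly what they received in $\A$. Requests of elements of $S$, and requests in $P_i$ that are not pending, keep their witnesses. A pending falling request $\tau$ of $x\in P_i$ is also pending for $d(x)$. So $\wit(d(x),\tau)$ lies in $S$, and by (c) it is a witness for $x$ in $\B$. For rising requests use $u(x)$. Thus $\B$ is a marked structure, and (C1)--(C4) hold.
\end{proof}

\subsection{Eliminating large squares}

A large square for $(\tau,\tau')$ gives many low witnesses for $\tau$ and many high witnesses for $\tau'$. In a short prefix, the requests $\tau$ of high elements and the requests $\tau'$ of low elements can then always be satisfied. We may therefore ignore them, which settles the pair. This gives an induction on the number of unsettled pairs. Put
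\[
L_{-1}=0,\qquad N_k=T\cdot L_{k-1}+1,\qquad L_k=D(3N_k\Lambda^2)\qquad(k\ge0).
\]

\begin{lemma}\label{lem:rackoff}
Let $0\le k\le T^2$, and let $\A$ be a marked structure whose bands are at most $T^2-k$. Let $P$ be a prefix in which at most $k$ critical pairs are not settled. Then $\A$ has a $P$-contraction $\B$ with $|B\cap P|\le L_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. Replace $\A$ by a $P$-contraction with the fewest elements, and $P$ by what remains of it. The assumptions still hold, by (C1), and now no $P$-contraction of $\A$ is smaller than $\A$. Let $N=N_k$.

We claim that every critical pair with a square of size $N$ at some $t\le|P|$ is settled in $P$. Given the claim, Lemma~\ref{lem:cut} and minimality show that there are no $i<j\le|P|$ with $v_i\le v_j$. Hence $|P|\le D(3N\Lambda^2)=L_k$, as required.

The claim is trivial for $k=0$. Let $k>0$, and suppose that an unsettled pair $(\tau,\tau')$ has a square of size $N$ at $t\le|P|$. Split $A$ into \emph{low} and \emph{high} elements, with all low elements below all high ones, so that the $N$ elements of the square with $\tau$ pending are low and the other $N$ are high. Let $Y$ be the set of the chosen witnesses for $\tau$ of the former, and $Y'$ the set of the chosen witnesses for $\tau'$ of the latter. Both sets lie outside $P_t$. Each has $N$ elements, because $\tau$ and $\tau'$ are counted. The elements of $Y$ are low because $\tau$ is falling, and those of $Y'$ are high because $\tau'$ is rising.

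Obtain $\A'$ from $\A$ by three changes:
\begin{itemize}
\item increase the band of every high element by one;
\item remove $\tau$ from the requests of the high elements of $P_t$;
\item remove $\tau'$ from the requests of the low elements of $P_t$.
\end{itemize}
Then $\A'$ is a marked structure whose bands are at most $T^2-(k-1)$. Every strict inequality between old bands persists, and every low element now has a smaller band than every high element. So $(\tau,\tau')$ is settled in $P_t$, as is every pair that was settled in $P$. By induction, $\A'$ has a $P_t$-contraction $\B$ in which $Q=B\cap P_t$ satisfies
\[
|Q|\le L_{k-1}<N\le t.
\]
Because of the bands, all low elements of $\B$ still lie below all high ones.

We now give the removed requests back to the elements of $Q$, one at a time. Throughout, we keep a designated witness for each current request of an element of $Q$. There are at most $T\cdot L_{k-1}<N$ designated witnesses.

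Suppose that $\tau$ was removed from a high element $x\in Q$. Choose $y\in Y$ that is not designated. By (C4), $y$ receives $\tau$ in $\B$ from some element $x'$. In $\A$ it received $\tau$ only from an element of $P_t$, so $x'\in Q$ by (C2). The elements $x$ and $x'$ have the same 1-type, namely the one specified by $\tau$. Both lie left of $y$. Both lie above $y$: the first because it is high and $y$ is low, and the second because $\tau$ is falling. So we may exchange $\tp(x,y)$ and $\tp(x',y)$, which changes nothing if $x=x'$.

The exchange preserves both orders, the set of realised 2-types, the 2-types received by each element with their multiplicities, and the structure on $B\setminus Q$. It affects no designated witness, and requests of elements outside $Q$ have their witnesses outside $Q$. Now $y$ is a witness for the request $\tau$ of $x$, and we designate it. A request $\tau'$ of a low element is restored symmetrically, using $Y'$.

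Finally we restore the old bands. The order $<_2$ of $\B$ respects them, since their strict inequalities persisted in $\A'$. The result is a $P_t$-contraction of $\A$, and hence a $P$-contraction, with fewer elements than $\A$. This contradicts minimality and proves the claim.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Finite satisfiability of $\CL(*,*,\two)$ is $\Fcl$-complete. The same holds for $\CL(*,1,\two)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:hard} gives the lower bound. For the upper bound, suppose that $\varphi$ has a finite model. Expand it to a model of $\varphi'$ and then to a marked structure $\A$ as in Lemma~\ref{lem:mark}. There are at most $T^2$ critical pairs, so Lemma~\ref{lem:rackoff} applies with $P=A$ and $k=T^2$. It gives a model of $\varphi$ with at most $L_{T^2}$ elements.

Let $e=\max(T^2+1,\Lambda)$, which is at least $2$ and elementary in $|\varphi|$. Let $c$ be the constant from Fact~\ref{fact:dickson}. For $n\ge2$ we have $3(n^2+1)n^2\le F_\omega(n)$. So if $n\ge e$ and $L_{k-1}\le n$, then
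\[
L_k\le F_\omega^c\big(3(n^2+1)n^2\big)\le F_\omega^{c+1}(n).
\]
By induction,
\[
L_{T^2}\le F_\omega^{(c+1)e}(e)\le F_{\omega+1}\big((c+1)e\big).
\]
The algorithm guesses a structure of at most this size and evaluates $\varphi$ in it. By Fact~\ref{fact:class} the problem is in $\Fcl$.
\end{proof}

Together with Lemma~\ref{lem:formula} and Theorem~\ref{thm:hard}, this also determines the complexity of the automata.

\begin{corollary}
Non-emptiness of expiring multicounter automata is $\Fcl$-complete.
\end{corollary}

\begin{corollary}
No reduction computable in Ackermannian time leads from finite satisfiability of $\CL(*,1,\two)$ to reachability in vector addition systems, or to finite satisfiability of $\CT(*,*,\{<,+1\})$.
\end{corollary}

\begin{proof}
Both target problems are decidable in Ackermannian time~\cite{LS,CW}. By Theorem~\ref{thm:hard}, such a reduction would make every problem in $\Fcl$ decidable in Ackermannian time, contrary to Fact~\ref{fact:class}.
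\end{proof}

\begin{corollary}
Finite satisfiability is $\Fcl$-complete for $\CL(*,*,\{<_1,+1_1,<_2\})$ and undecidable for $\CL(*,1,\{<_1,<_2,+1_2\})$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:succ}, the relation $+1_1$ can be defined in $\CL$ with one fresh binary predicate. The first claim then follows from Theorem~\ref{thm:main}, and the second from~\cite{Manuel}.
\end{proof}

\section{Conclusion}

With two linear orders and at least one further binary predicate, finite satisfiability of two-variable logic is \textsc{ExpSpace}-complete without counting~\cite{BKS}. We have shown that it is $\Fcl$-complete when counting is confined to one side of one order, and undecidable when counting is unrestricted. The two halves of the main theorem meet at the same object. In the lower bound, each application of the Ackermann function comes from a constant number of expiring counters, whose drops and decrements make falling and rising requests. In the upper bound, each pair of a falling and a rising counted 2-type costs one application of Dickson's lemma.

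Our contractions depend on finiteness, so they say nothing about satisfiability of $\CL(*,*,\two)$ over arbitrary structures. We have also not determined the complexity of one-sided counting with a single linear order, or of expiring multicounter automata with a fixed number of counters.

\end{document}
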